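\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NRtilde}{\widetilde{\mathrm{NR}}}
\newcommand{\NRhat}{\widehat{\mathrm{NR}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}

\title{When Does Trajectory-wise Nash Regret Need a Positivity Floor?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trajectory-wise Nash regret scores a bandit algorithm by the geometric mean of the arm means along its sample path. One pull of a zero-mean arm ruins this score, so existing guarantees assume a positive floor $\mu_{\min}$ on all means. Under a fixed floor the rate is $T^{-1/2}$, as for ensemble Nash regret. We ask when known relations among the arms can replace the floor, and whether this rate survives.

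For every compact class of mean vectors on $k$ arms, we determine the minimax regret up to $\mathrm{poly}(k)\log T$ factors and an additive $1/T$. A floor is needed exactly when the class contains a finite configuration that we call a trap. Detecting one is NP-complete, even for linear bandits. For polyhedral classes the minimax rate is
\[
\widetilde\Theta\Bigl(\min\Bigl\{T^{-\alpha_j},\ \frac1{\sqrt T}+\frac{\log(1/\mu_{\min})}{T}\Bigr\}\Bigr),
\qquad \alpha_j=\frac{2^j-1}{2^{j+1}-1},\quad \alpha_\infty=\frac12,
\]
uniformly over small $\mu_{\min}\ge0$, where $j$ is an explicit invariant of the class. For finite-armed linear bandits in dimension $d\ge2$, the values of $j$ that occur are precisely $0,1,\dots,\lfloor (d-1)/2\rfloor$ and $\infty$. Thus, from dimension three on, a problem can be learnable without a floor and still be polynomially harder trajectory-wise than in the ensemble sense.
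\end{abstract}

\section{Introduction}

Consider a stochastic bandit with $k$ arms, horizon $T$ and rewards in $[0,1]$. The arms have unknown means $\mu_1,\dots,\mu_k$, the largest being $\mu^\star$, and the learner pulls arm $I_t$ in round $t$. To account for fairness among the individuals served in different rounds, Barman et al.~\cite{barman} introduced the (ensemble) Nash regret $\mu^\star-(\prod_t\E\mu_{I_t})^{1/T}$. They bounded it by $O(\sqrt{k\log T/T})$. Ghosh~\cite{ghosh} takes the geometric mean along the realized path, which gives
\[
\NRhat_T=\mu^\star-\Bigl(\prod_{t=1}^T\mu_{I_t}\Bigr)^{1/T},\qquad \NRtilde_T=\E\,\NRhat_T .
\]
That paper reaches two conclusions. First, a \emph{positivity floor} $\mu_i\ge\mu_{\min}>0$ cannot be dispensed with. Second, given a fixed floor, the trajectory-wise metric has the same rate as the ensemble metric.

The argument for the floor uses the fact that an arm can be assessed only by pulling it. This fails when the arms are related, as in a linear bandit. The learner can then use some arms to certify that another has positive mean, and use that arm to certify further ones. This suggests the question:
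\begin{quote}
\emph{Which relations among the arms make the floor unnecessary? When they do, does the trajectory-wise metric still have the ensemble rate?}
\end{quote}
We answer the first part for every compact class of finite-armed instances. The answer to the second part is no, and we list the rates that linear bandits can have in each dimension.

\subsection{Summary of Contributions}
Table~\ref{tab} compares the results with earlier ones.

\begin{table}[t]
\centering
\begin{tabular}{lcccl}
\toprule
& \textbf{Trajectory-wise} & \textbf{Related arms} & \textbf{No floor} & \textbf{Scaling in $T$}\\
\midrule
\cite{barman} & -- & -- & $\checkmark$ & $\widetilde O(T^{-1/2})$\\
\cite{sawarni,sarkar} & -- & $\checkmark$ & $\checkmark$ & $\widetilde O(T^{-1/2})$\\
\cite{ghosh} & $\checkmark$ & -- & -- & $\widetilde O(T^{-1/2})$\\
This paper & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\widetilde\Theta(T^{-\alpha})$, $\alpha=0,\frac13,\frac37,\frac7{15},\dots,\frac12$\\
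\bottomrule
\end{tabular}
\caption{Nash regret guarantees. The last row lists the rates of nontrivial polyhedral classes.}
\label{tab}
\end{table}

\begin{itemize}
\item \emph{Matching Bounds for Every Class:} One coefficient controls the expected and the high probability regret from above and below (Theorem~\ref{thm:general}). The rates of \cite{ghosh} are a special case.
\item \emph{A Criterion for the Floor:} Learning without a floor is impossible exactly when there is a nonempty finite set of instances on which every arm is somewhere suboptimal, and either has constant mean or has mean zero where it is suboptimal. Deciding this is NP-complete (Theorem~\ref{thm:floor}).
\item \emph{What the Floor Buys:} For polyhedral classes we find the joint dependence on $T$ and $\mu_{\min}$, including $\mu_{\min}=0$, up to one logarithm (Theorem~\ref{thm:poly}).
\item \emph{All Rates in Each Dimension:} For $1\le j<\infty$, the exponent $\alpha_j$ occurs for a linear bandit in $\R^d$ if and only if $d\ge2j+1$ (Theorem~\ref{thm:linear}).
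\end{itemize}

\subsection{Technical Novelty}
\begin{itemize}
\item \emph{Infinite log-regret:} As in \cite{ghosh}, we pass to logarithms along each path. Without a floor the expected log-regret can be infinite, so we cannot use the Jensen step of that paper. We instead control the number of pulls of each arm, allowing a budget of zero pulls.
\item \emph{Traps as polynomial curves:} We round any hard family of instances to a polynomial curve. The least possible degree of this curve determines the exponent.
\item \emph{Two dimensions per degree:} We show that each coefficient of a curve of least degree, except the last, contributes two new directions in parameter space. An explicit linear bandit attains the resulting bound.
\end{itemize}

\subsection{Motivating Applications}
\emph{Combination Treatments:} Suppose a trial offers $d$ treatments and some blends containing all of them, with effects linear in the proportions. No blend beats the best pure treatment. Nevertheless, $d$ linearly independent blends make the floor unnecessary and give the rate $T^{-1/2}$, while no choice of $d-1$ blends gives vanishing regret (Proposition~\ref{prop:blend}).

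\section{Other Related Work}

\emph{Nash Regret:} The closest work is \cite{ghosh}, which defines our metrics and lists structured bandits among its open problems. Ensemble Nash regret for linear bandits is studied in \cite{sawarni,sarkar}, and minimax ensemble $p$-mean regret in \cite{price}. Those papers average over the learner's randomness before aggregating, so an occasional zero-mean pull does little harm.

\emph{Complexity Measures and Classifications:} Our coefficient weighs loss against information, an idea taken from the information ratio \cite{russo,lattimore} and the decision-estimation coefficient \cite{foster}. Those theories concern additive regret, which for $k$ arms with bounded rewards is always $O(\sqrt{kT})$. The model for our classification is that of finite partial monitoring \cite{bartok}. The sequence of exponents is itself familiar: the numbers $1-\alpha_j$ govern batched bandits \cite{perchet,gao} through the same square-root recursion. Lattimore~\cite{lattimore} obtains $1-\alpha_2=4/7$ for Rustichini's regret using two tiers of exploratory actions. His game is the closest precedent for our construction.

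\emph{Safe Exploration:} Certifying actions before playing them is standard under explicit safety constraints \cite{sui,amani}. In particular, \cite{amani} gives a cumulative $\widetilde O(T^{2/3})$ upper bound when the safety gap is zero. Our problem has no explicit constraint. The penalty comes from the welfare function and varies continuously with $\mu_{\min}$.

\section{Problem Formulation}

Let $k\ge2$. The learner knows $T$ and a nonempty compact set $\M\subseteq[0,1]^k$ containing the mean vector. The rewards are independent, lie in $[0,1]$, and are identically distributed for each arm. Let $R_T(\M)$ be the infimum over algorithms of the supremum of $\NRtilde_T$ over such instances. We say that $\M$ \emph{needs a floor} if $R_T(\M)\not\to0$.

A \emph{linear bandit} in $\R^d$ with features $x_1,\dots,x_k$ is the class
\[
\M=\{(\langle x_i,\theta\rangle)_{i\in[k]}:\theta\in\R^d\}\cap[0,1]^k .
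\]
This is a convex polytope. We call a convex polytope $\M$ \emph{nontrivial} if it contains a strictly positive vector and no single arm is optimal on all of $\M$.

The \emph{log-loss} of arm $i$ at $\nu\in\M$ is $\ell_i(\nu)=\nu^\star\log(\nu^\star/\nu_i)\in[0,\infty]$, with $\ell_i(0)=0$. For a nonempty compact $S\subseteq\M$, let $\underline\nu_i$ and $\overline\nu_i$ be the least and greatest values of $\nu_i$ on $S$. Put
\[
D_i=\overline\nu_i-\underline\nu_i,\qquad \sigma_i=\min\{\overline\nu_i,1-\underline\nu_i\},\qquad w_i=D_i^2/\sigma_i\quad(0/0=0).
\]
The quantity $w_i$ measures how much one pull of arm $i$ can reveal about $S$. It is nondecreasing in $S$, and $D_i^2\le w_i\le D_i\le\sigma_i\le1$.

A \emph{table} $V\in\M^k$ is a $k\times k$ matrix with rows $\nu^1,\dots,\nu^k\in\M$. Think of row $i$ as the instance that penalizes arm $i$. We compute $D_i,\sigma_i,w_i$ on the set of rows, and write
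\[
m_i=(\nu^i)^\star,\qquad z_i=\nu^i_i,\qquad g_i=m_i-z_i .
\]
For $N>0$ define
\[
\val_N(V)=\min_{i\in[k]}\min\Bigl\{m_i,\frac{\ell_i(\nu^i)}{1+Nw_i}\Bigr\},\qquad
\Gamma_N(\M)=\max_{V\in\M^k}\val_N(V).
\]
The maximum exists because $\val_N$ is continuous.

\begin{definition}[Trap]\label{def:trap}
A table is a \emph{trap} if every arm $i$ has $g_i>0$ and is \emph{dead} ($z_i=0$) or \emph{blind} ($D_i=0$).
\end{definition}

In a trap the blind arms reveal nothing, and each of the other arms might have mean zero. To obtain rates, we also allow arms that reveal little relative to their cost.

Let $\M$ be a convex polytope, and let $V(\eps)=\sum_{l=0}^j\eps^lA_l$ be a table for all small $\eps>0$. Each of $m_i,z_i,g_i,D_i,\sigma_i$ is then, for small $\eps$, a polynomial of degree at most $j$. Its \emph{order} is the least power with a nonzero coefficient, or $\infty$ for the zero polynomial. Write $a_i,b_i,c_i$ for the orders of $g_i,\sigma_i,D_i$.

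\begin{definition}[Depth]
The curve $V(\eps)$ is a \emph{trap of degree $j$} if every arm has $a_i<\infty$ and is dead ($z_i\equiv0$), blind ($D_i\equiv0$), or \emph{costly}, meaning that
\[
\min\{a_i,b_i\}=0\quad\text{and}\quad\max\{a_i,b_i\}<c_i<\infty .
\]
The \emph{depth} of $\M$ is the least $j$ for which such a curve exists, and is $\infty$ if there is none.
\end{definition}

Traps of degree $0$ are the traps of Definition~\ref{def:trap}.

\section{Algorithm}

\begin{algorithm}[h]
\caption{Least Harm Index (\texttt{LHI})}\label{alg}
\begin{algorithmic}[1]
\Require Class $\M$, horizon $T$, confidence $\delta\in(0,1)$.
\State Set $L=\log(2kT/\delta)$ and $N=T/(32kL)$.
\For{$t=1,\dots,T$}
\State $S_t\gets\{\nu\in\M:\ n_i\,\kl(\widehat\mu_i,\nu_i)\le L\text{ for all $i$ with }n_i\ge1\}$.
\State If $S_t$ is empty, pull arm $1$. Otherwise pull the first arm minimizing
\[
\mathrm{HI}_i(t)=\max_{\nu\in S_t}\min\Bigl\{\nu^\star,\frac{\ell_i(\nu)}{1+Nw_i(S_t)}\Bigr\}.
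\]
\State Update the count $n_{I_t}$ and the empirical mean $\widehat\mu_{I_t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Here $\kl$ is the Bernoulli relative entropy, so $S_t$ intersects $\M$ with confidence intervals of the KL-UCB type \cite{klucb}. The index discounts the worst plausible loss of an arm by the information it offers. An infinite loss receives no discount. The algorithm does not use the depth, and we make no claim about its running time.

\section{Main Results}

All proofs are in the Appendix. We begin with arbitrary compact classes.

\begin{theorem}[Expected and High Probability Regret]\label{thm:general}
On every instance in $\M$, Algorithm~\ref{alg} satisfies
\[
\NRhat_T\le2\Gamma_N(\M)\le64kL\,\Gamma_T(\M)
\]
with probability at least $1-\delta$. Conversely, every algorithm has a Bernoulli instance in $\M$ on which $\NRhat_T\ge\Gamma_T(\M)/(16k^2)$ with probability at least $1/(4k)$. In particular, for $T\ge2$,
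\[
\frac{\Gamma_T(\M)}{64k^3}\le R_T(\M)\le64k\log(2kT^2)\,\Gamma_T(\M)+\frac1T .
\]
\end{theorem}

\begin{remark}[Recovering the rates of \cite{ghosh}]
If $\M\subseteq[\mu_{\min},1]^k$, Lemma~\ref{lem:opt} gives $2\Gamma_N\le12\sqrt{kL/T}+256kL\log(1/\mu_{\min})/T$.
\end{remark}

\begin{theorem}[When a Floor Is Needed]\label{thm:floor}
\leavevmode
\begin{enumerate}
\item[(a)] A compact class needs a floor if and only if it contains a trap.
\item[(b)] Deciding whether a linear bandit with rational features needs a floor is NP-complete, when the dimension is part of the input.
\end{enumerate}
\end{theorem}

Recall that $\alpha_j=(2^j-1)/(2^{j+1}-1)$ and $\alpha_\infty=1/2$.

\begin{theorem}[Polyhedral Classes]\label{thm:poly}
Let $\M$ be a nontrivial convex polytope of depth $j\in\{0,1,\dots,\infty\}$. There are positive constants $c,C,\beta,T_0$, depending only on $\M$, such that for all $T\ge T_0$ and $\mu_{\min}\in[0,\beta]$,
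\[
c\,\rho\le R_T\bigl(\M\cap[\mu_{\min},1]^k\bigr)\le C\rho\log T,
\qquad
\rho=\min\Bigl\{T^{-\alpha_j},\frac1{\sqrt T}+\frac{\log(1/\mu_{\min})}T\Bigr\}.
\]
In particular, $R_T(\M)=\widetilde\Theta(T^{-\alpha_j})$.
\end{theorem}

\begin{remark}[Dependence on $\mu_{\min}$]
For finite $j$ there are three regimes. The ensemble rate holds while $\log(1/\mu_{\min})\le\sqrt T$. The floor term then dominates until $\log(1/\mu_{\min})$ reaches $T^{1-\alpha_j}$, after which the depth sets the rate. Thus the slow rates require extremely small means, but they do not require exact zeros.
\end{remark}

\begin{theorem}[Linear Bandits]\label{thm:linear}
Let $d\ge2$. The depths of nontrivial linear bandits in $\R^d$ are exactly
\[
0,\ 1,\ \dots,\ \lfloor(d-1)/2\rfloor\quad\text{and}\quad\infty .
\]
Moreover, for each integer $j\ge1$ there is a linear bandit $\M_j$ with $4j+3$ arms in $\R^{2j+1}$ such that
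\[
R_T(\M_j)=\Theta\bigl((\log T/T)^{\alpha_j}\bigr).
\]
\end{theorem}

\begin{remark}[Separation from ensemble Nash regret]
The bound of \cite{barman} holds on every $\M$. Hence the ensemble Nash regret on $\M_1$ is $O(\sqrt{\log T/T})$, while the trajectory-wise regret is $\Theta((\log T/T)^{1/3})$. No intermediate exponent occurs in the plane. The exponent $3/7$ first occurs in dimension five, and $7/15$ in dimension seven.
\end{remark}

\section{Proof Sketch}

\noindent\textit{Step 1: Upper bound.} Some arm always has index at most $\Gamma_N$. After $n_i$ pulls we have $w_i\lesssim L/n_i$. Examining the last pull of each arm bounds the total log-loss by $2T\Gamma_N$, unless $\mu^\star\le\Gamma_N$ already.

\medskip\noindent\textit{Step 2: Lower bound.} Given a table, allow arm $i$ about $T/(k^2(1+Tw_i))$ pulls. These pulls cannot distinguish the rows. Some arm $i$ must be the first to exceed its allowance, and row $i$ penalizes it.

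\medskip\noindent\textit{Step 3: Exponents.} For a table to have value $r$, each arm that is neither dead nor blind must satisfy $D_i^2\lesssim\eta g_i\sigma_i$, where $\eta\approx1/(Tr)$. When $r\gg T^{-1/2}$, these constraints generate the scales $1,\eta^{1/2},\eta^{3/4},\dots$. A trap of degree $j$ uses $j+1$ of them. Solving $r=\eta^{1-2^{-j}}$ gives $r=T^{-\alpha_j}$.

\medskip\noindent\textit{Step 4: Dimension.} If a coefficient of a trap contributes too few new directions, we can merge it with a neighboring coefficient and lower the degree.

\section{Examples}\label{sec:ex}

A \emph{blend} is a feature vector with strictly positive coordinates that sum to one.

\begin{proposition}\label{prop:blend}
Let $d\ge2$, and let the arms be the standard basis of $\R^d$ together with finitely many blends. The depth is $\infty$ if the blends span $\R^d$, and $0$ otherwise.
\end{proposition}

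We next describe $\M_j$. The parameter is $\theta=(u_0,\dots,u_j,v_0,\dots,v_{j-1})$. Let $s$ be the sum of all its coordinates and let $v=\sum_lv_l$. We name each arm by its mean:
\begin{center}
\begin{tabular}{ll}
coordinate arms & $u_0,\dots,u_j,v_0,\dots,v_{j-1}$,\\
reference arm & $s$,\\
probes, for $l\in[j]$ & $P_l=s-\frac12(u_{l-1}+v_{l-1})$ and $Q_l=P_l-\frac12u_l$,\\
risky arm & $X=s-v+u_j$.
\end{tabular}
\end{center}
The coordinate arms force $\theta\ge0$. The risky arm beats the reference when $u_j>v$, and has mean zero when $u_0=\dots=u_j=0$. The probes of level $l$ can certify it by detecting $u_l>0$, but each pull of them costs at least $u_{l-1}/2$. In the hard instances the $u_l$ decrease just fast enough to make all levels equally expensive.

\section{Conclusion and Open Problems}

Relations among the arms can replace the positivity floor exactly when they exclude traps. Even then, the trajectory-wise metric can be polynomially harder than the ensemble metric. Our general bounds differ by a factor of order $k^4\log T$, and the constants in Theorem~\ref{thm:poly} depend on the class. Can the dependence on $k$ be made tight? Which powers of $\log T$ occur for a given depth? What replaces traps for infinite arm sets?

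\appendix

\section{Proof of Theorem~\ref{thm:general}}

\subsection{Setup and Useful Lemmas}

Let $T_i$ be the total number of pulls of arm $i$, and put $\bar\ell=\frac1T\sum_{i:T_i>0}T_i\ell_i(\mu)$. If $\mu^\star>0$, then $\NRhat_T=\mu^\star(1-e^{-\bar\ell/\mu^\star})$. Hence, in all cases,
\begin{equation}\label{eq:path}
\tfrac12\min\{\mu^\star,\bar\ell\}\le\NRhat_T\le\min\{\mu^\star,\bar\ell\}.
\end{equation}
The inequality $\log x\le x-1$ gives, with $g=\nu^\star-\nu_i$,
\begin{equation}\label{eq:loss}
g\le\ell_i(\nu),\qquad\text{and}\qquad
\ell_i(\nu)\le g\min\{\nu^\star/\nu_i,\ 1+\log(1/\nu_i)\}\quad\text{if }\nu_i>0 .
\end{equation}
For the last bound, write $\ell_i=g\log(\nu^\star/\nu_i)+\nu_i\log(\nu^\star/\nu_i)$. In every table,
\begin{equation}\label{eq:gap}
g_i\ge\val_N(V)/2\quad\text{for all }i.
\end{equation}
Indeed, either $z_i\le m_i/2$ and $g_i\ge m_i/2$, or $z_i>m_i/2$ and $\ell_i(\nu^i)\le2g_i$.

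\begin{lemma}[The optimistic arm]\label{lem:opt}
If column $i$ contains a largest entry of $V$, then $g_i\le D_i$ and
\[
\val_N(V)\le\max\{N^{-1/2},\ 4\log(1/\underline\nu_i)/N\}.
\]
\end{lemma}
\begin{proof}
We have $\underline\nu_i\le z_i\le m_i\le\overline\nu_i$, which gives the first claim. For the second, assume $\underline\nu_i>0$. If $\underline\nu_i\ge\overline\nu_i/2$, then $\ell_i(\nu^i)\le2D_i\le2\sqrt{w_i}\le(1+Nw_i)/\sqrt N$. Otherwise $w_i\ge\overline\nu_i/4$ and $\ell_i(\nu^i)\le\overline\nu_i\log(1/\underline\nu_i)$.
\end{proof}

\subsection{Upper Bound}

By Lemma~\ref{lem:aux}(a) and a union bound over arms and sample sizes, with probability at least $1-\delta$ we have $\mu\in S_t$ for all $t$. Work on this good event. By \eqref{eq:path} we may assume $\mu^\star>\Gamma_N$.

At time $t$, form the table whose row $i$ attains the maximum in $\mathrm{HI}_i(t)$. Its rows lie in $S_t$, so its $w_i$ is at most $w_i(S_t)$. Therefore $\min_i\mathrm{HI}_i(t)\le\Gamma_N$, and the pulled arm $i$ satisfies
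\[
\ell_i(\mu)\le\Gamma_N\,(1+Nw_i(S_t)).
\]
Let $t$ be the last round in which $i$ is pulled. If $T_i\ge2$, Lemma~\ref{lem:aux}(b) places every $\nu_i$ with $\nu\in S_t$ within Hellinger distance $\sqrt{L/(T_i-1)}$ of $\widehat\mu_i$. Lemma~\ref{lem:aux}(c) then gives $w_i(S_t)\le16L/(T_i-1)\le32L/T_i$. The final bound also holds for $T_i=1$, since $w_i\le1$. Summing over the pulled arms,
\[
T\bar\ell\le\Gamma_N(T+32kLN)=2T\Gamma_N .
\]
Now apply \eqref{eq:path}. Finally, $1+Tw\le(T/N)(1+Nw)$ gives $\Gamma_N\le32kL\,\Gamma_T$.

\subsection{Lower Bound}

Take a table attaining $\Gamma_T$ and set $B_i=\lfloor T/(8k^2(1+Tw_i))\rfloor$. Since $\sum_iB_i<T$, some arm $i$ is selected more than $B_i$ times. Let $F_i$ be the event that $i$ is the first such arm. These events partition the sample space. They are determined by the algorithm's random seed and the first $B_l$ rewards of each arm $l$, which we regard as drawn in advance.

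Let $\mathbb P_u$ be the law of these variables under Bernoulli rewards with means $\nu^u$. Choose $i$ with $\mathbb P_1(F_i)\ge1/k$. By Lemma~\ref{lem:aux}(b,c),
\[
H^2(\mathbb P_1,\mathbb P_i)\le\sum_l2B_lw_l\le\frac1{4k},
\qquad\text{so}\qquad
\sqrt{\mathbb P_i(F_i)}\ge\frac1{\sqrt k}-\frac1{2\sqrt k}.
\]
Under $\nu^i$ we have $\mu^\star\ge\Gamma_T$. On $F_i$ we also have $\bar\ell\ge(B_i+1)\ell_i(\nu^i)/T\ge\Gamma_T/(8k^2)$. The claim follows from \eqref{eq:path}. Taking expectations, with $\delta=1/T$ for the upper bound, gives the bounds on $R_T$. \qed

\section{Positivity Floor: Proof of Theorem~\ref{thm:floor}}

\subsection{The Criterion}

In a trap, dead arms have $\ell_i(\nu^i)=\infty$ and blind arms have $w_i=0$. Thus $\Gamma_T\ge\min_ig_i>0$ for all $T$, and $R_T\not\to0$.

Conversely, suppose $R_T\not\to0$. Theorem~\ref{thm:general} gives $R_T\le2\Gamma_N+1/T$ with $N\to\infty$. Since $\Gamma_N$ is nonincreasing, it is bounded below by some $r>0$. Choose maximizing tables and pass to a convergent subsequence. By \eqref{eq:gap}, the limit has $g_i\ge r/2$ for every $i$. If the limit has $z_i>0$, then $\ell_i(\nu^i)$ is eventually bounded. Hence $D_i^2\le w_i\le\ell_i(\nu^i)/(Nr)\to0$, and $i$ is blind in the limit. So the limit is a trap.

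\subsection{NP-Completeness}

A certificate states, for each $i$, whether it is dead or blind, and names an arm that beats it in row $i$. It is checked by linear programming, so the problem is in NP.

For hardness, take a 3-CNF formula with $M\ge1$ clauses. The coordinates of $\theta$ are $s$, one number $\xi_x$ for each variable $x$, and one number $h_{C,\lambda}$ for each literal $\lambda$ of each clause $C$. Put $\xi_{\neg x}=s-\xi_x$ and $h_C=\sum_{\lambda\in C}h_{C,\lambda}$. The arms are the linear forms
\[
\xi_\lambda,\quad h_{C,\lambda},\quad s-h_C,\quad s,\quad \frac{s+\xi_\lambda}2,\quad
J_{C,\lambda}=\frac{\xi_\lambda+h_{C,\lambda}}2,\quad X=\frac{\sum_Ch_C}{M-1/2}.
\]
On the resulting class, every arm except $X$ has mean in $[0,s]$, and $s=0$ forces $\theta=0$.

\emph{From a trap to an assignment.} Rows of a trap are nonzero, so the arms $s$ and $(s+\xi_\lambda)/2$ cannot be dead. They are blind, so all rows share $s>0$ and every $\xi_\lambda$.

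Arm $s$ is suboptimal in some row $\nu$. There $X>s$, which forces $h_C>0$ for every $C$. Arm $X$ is suboptimal in its own row $\nu'$, so there $X<s$. Thus $X$ is not blind. It is therefore dead, and every $h_{C,\lambda}$ vanishes in $\nu'$.

For each $C$, choose $\lambda\in C$ with $h_{C,\lambda}>0$ in $\nu$. The arm $J_{C,\lambda}$ differs between $\nu$ and $\nu'$, so it is dead and $\xi_\lambda=0$. Since $\xi_x+\xi_{\neg x}>0$, the chosen literals are consistent. They satisfy the formula.

\emph{From an assignment to a trap.} Set $s=1/2$, with $\xi_\lambda=0$ for true literals and $\xi_\lambda=s$ for false ones. Let $\nu'$ have all $h_{C,\lambda}=0$. Let $\nu$ have $h_{C,\lambda}=s$ for one true literal in each clause, and $h_{C,\lambda}=0$ otherwise. Both are nonzero members of the class, and $s<X\le1$ in $\nu$.

Every arm that differs between $\nu$ and $\nu'$ vanishes in one of them, and we use that one as its row. Every other arm is beaten by $X$ in $\nu$, and we use $\nu$ as its row. This table is a trap. \qed

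\section{Proof of Theorem~\ref{thm:poly}}

In this section $\M$ is a convex polytope, and implied constants depend only on $\M$. Put $y_l=1-2^{-l}$, so that
\[
2y_{l+1}=1+y_l,\qquad \alpha_l=y_l/(1+y_l).
\]

Let $\mathcal F$ be the following finite family of affine functions of a matrix: the functions in a description of $\M^k$ by inequalities, and $x$, $1-x$, $x-x'$, $1-x-x'$ for all entries $x,x'$. The signs of these functions determine whether the matrix is a table. They also select, for each of $m_i,z_i,g_i,D_i,\sigma_i$, a member of $\mathcal F$ equal to it. Being a table and these selections both persist if some signs become zero. Along a polynomial curve, the sign for small $\eps$ is that of the first nonzero coefficient.

\subsection{Traps of Least Degree}

\begin{lemma}\label{lem:top}
In a trap of any degree, some $D_i$ equals the largest entry of the table for all small $\eps$.
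\end{lemma}
\begin{proof}
A column $i$ containing the largest entry has $0<g_i\le D_i$ by Lemma~\ref{lem:opt}. So $i$ is neither blind nor costly. It is dead, and its column contains $0$.
\end{proof}

\begin{lemma}\label{lem:min}
Let $\M$ have depth $1\le j<\infty$. Every trap of degree $j$ has the following properties.
\begin{enumerate}
\item[(i)] For each $q\in[j]$, some costly arm has $c_i=q$ and $\max\{a_i,b_i\}=q-1$.
\item[(ii)] Some blind arm $o$ satisfies $\nu^\star-\nu_o=O(\eps^j)$ in every row $\nu$.
\item[(iii)] The rows of $A_0$ are not all equal, and their common $o$-th coordinate is positive. In particular, every $m_i$ has order $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For a small fixed $t>0$, consider
\[
\sum_{l<q}\eps^lA_l+t\sum_{l\ge q}\eps^{l-1}A_l .
\]
Every member of $\mathcal F$ keeps its sign. Orders below $q$ are unchanged, and finite orders at least $q$ drop by one. Unless an arm as in (i) exists, costly arms remain costly. We would then have a trap of degree $j-1$.

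(ii) First, an arm with $a_i=j$ is blind and is not dead. It cannot be costly, since that requires $a_i<c_i\le j$. If it were dead, its whole row would be $O(\eps^j)$. Every column would then satisfy $\sigma_l\le D_l+O(\eps^j)$, so no arm would be costly, contrary to (i).

Suppose each arm has a gap of order less than $j$ in some row. Simultaneously for all $i$ with $a_i=j$, replace row $i$ by such a row. Dead and costly arms keep their own rows, and blind arms stay blind. For a costly arm, $D_i$ can only shrink, and $\sigma_i$ changes by at most the old $D_i$. So it stays costly or becomes blind. Now all $a_i<j$.

Delete the term in $\eps^j$. This preserves orders below $j$ and makes the others infinite, giving a trap of degree $j-1$, a contradiction. Hence some arm $o$ has gap $O(\eps^j)$ in every row. It has $a_o=j$, so it is blind.

(iii) A costly arm has $g_i$ or $\sigma_i$ of order $0$. So the largest entry has order $0$, and by Lemma~\ref{lem:top} the rows of $A_0$ differ. The remaining claims follow by applying (ii) to a row containing the largest entry.
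\end{proof}

\subsection{Upper Bound}

\begin{lemma}\label{lem:upper}
If $\M$ has depth $j\le\infty$, then $\Gamma_N(\M)\lesssim(\log N/N)^{\alpha_j}$ for $N\ge3$.
\end{lemma}
\begin{proof}
Let $V$ attain $r=\Gamma_N$. We may assume $r\ge K\sqrt{\log N/N}$ for a constant $K\ge1$ chosen below.

\emph{Ordering the vertices.} The zero sets of $\mathcal F$ cut $\M^k$ into finitely many polytopes. On each of them the nonnegative functions $z_i,g_i,D_i,\sigma_i$ are affine. Let $n$ bound the number of vertices of each polytope. Let $\kappa>0$ bound from below the nonzero values of these functions at vertices.

Write $V=\sum_{p\ge0}\lambda_pU_p$ as a convex combination of the vertices of one polytope, with $\lambda_0\ge\lambda_1\ge\cdots$. For any of the functions $f$ above, let $p(f)$ be the first $p$ with $f(U_p)>0$, or $\infty$ if there is none. When $p(f)$ is finite,
\begin{equation}\label{eq:bary}
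\kappa\lambda_{p(f)}\le f(V)\le n\lambda_{p(f)} .
\end{equation}
Put $\tau=r/(2n)$, and let $q$ be the last index with $\lambda_q\ge\tau$. By \eqref{eq:gap}, $p(g_i)\le q$ for every $i$.

Call $i$ \emph{active} if $p(z_i)\le q$ and $p(D_i)\le q$. Then also $p(\sigma_i)\le q$, because $\sigma_i\ge D_i$. An active arm has $z_i\ge\kappa\tau\gtrsim N^{-1/2}$. By \eqref{eq:loss},
\[
rND_i^2/\sigma_i\le\ell_i(\nu^i)\lesssim g_i\log N .
\]
Together with \eqref{eq:bary}, this gives
\begin{equation}\label{eq:active}
\lambda_{p(D_i)}^2\le\eta\,\lambda_{p(g_i)}\lambda_{p(\sigma_i)},\qquad \eta=\frac{C'\log N}{rN},
\end{equation}
where $C'$ does not depend on $K$. Choose $K^2>2nC'$, so that $\eta<\tau$.

\emph{Rounding the scales.} For $p\le q$, write $\lambda_p/\lambda_0=\eta^{t_p}$. Then $0=t_0\le\dots\le t_q<1$. Let $e(p)$ be the largest integer $l$ with $y_l\le t_p$. Define
\[
V(\eps)=U_0+\frac1n\sum_{p=1}^q\eps^{e(p)}(U_p-U_0).
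\]
For $\eps\le1$ this is a convex combination with weight at least $1/n$ on $U_0$. The order of $f$ along it is $e(p(f))$ if $p(f)\le q$, and $\infty$ otherwise. Thus all $a_i$ are finite, and inactive arms are dead or blind.

For an active arm, let $t,t',t''$ be the values of $t_p$ at $p(g_i),p(\sigma_i),p(D_i)$. By \eqref{eq:active},
\[
1+t+t'\le2t''<2 .
\]
So $\min\{t,t'\}<1/2=y_1$, which means $\min\{a_i,b_i\}=0$. With $l=\max\{a_i,b_i\}$ we also get $t''\ge(1+y_l)/2=y_{l+1}$, which means $c_i>l$. So active arms are costly, and $V(\eps)$ is a trap of degree $e(q)$.

If $j=\infty$ this is a contradiction, and so $r<K\sqrt{\log N/N}$. Otherwise $j\le e(q)$, and
\[
\frac r{2n}=\tau\le\eta^{t_q}\le\Bigl(\frac{C'\log N}{rN}\Bigr)^{y_j}.
\]
Solving for $r$ proves the lemma.
\end{proof}

Let $\M'=\M\cap[\mu_{\min},1]^k$ and $\Lambda=\log(1/\mu_{\min})$. Lemmas~\ref{lem:upper} and~\ref{lem:opt} give
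\[
\Gamma_N(\M')\lesssim\min\{(\log N/N)^{\alpha_j},\ N^{-1/2}+\Lambda/N\}.
\]
Apply Theorem~\ref{thm:general} with $\delta=1/T$, so that $N\asymp T/\log T$. Since $\alpha_j\le1/2$, this yields $R_T(\M')\lesssim\rho\log T$.

\subsection{Lower Bound}

By Theorem~\ref{thm:general}, it suffices to prove two bounds for large $T$. The first is $\Gamma_T(\M')\gtrsim T^{-1/2}$. The second is $\Gamma_T(\M')\gtrsim\min\{T^{-\alpha_j},\Lambda/T\}$ when $j<\infty$ and $\Lambda\ge\sqrt T$.

\emph{First bound.} There is a point $\mu^\circ$ in the relative interior of $\M$ with two optimal arms whose means are different functions on $\M$. Otherwise the optimality regions of the distinct mean functions would partition this connected set into finitely many relatively closed sets. One arm would then be optimal on all of $\M$. Since $\M$ contains a strictly positive vector, $\mu^\circ$ is strictly positive. Set $\beta=\frac12\min_i\mu_i^\circ$.

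If $i$ is suboptimal at $\mu^\circ$, put $\nu^i=\mu^\circ$. Otherwise choose an arm $i'$, optimal at $\mu^\circ$, whose mean is a different function from that of $i$. The function $\nu_{i'}-\nu_i$ vanishes at a relative interior point, so it is positive at some $\pi\in\M$. Put $\nu^i=\mu^\circ+T^{-1/2}(\pi-\mu^\circ)$.

For $T\ge4$ these rows lie in $\M'$, and $g_i\gtrsim T^{-1/2}$. Each coordinate $i$ is either constant on $\M$ or has $\mu^\circ_i\in(0,1)$. In both cases $w_i\lesssim1/T$. This table has value $\gtrsim T^{-1/2}$.

\emph{Second bound.} Fix a trap $\sum_l\eps^lA_l$ of degree $j$. Put
\[
\eta=T^{-1/(1+y_j)},\qquad r=\eta^{y_j}=\frac1{T\eta}=T^{-\alpha_j},\qquad V=\sum_{l=0}^j\eta^{y_l}A_l .
\]
For large $T$, the members of $\mathcal F$ have the same signs at $V$ as along the trap. So $V$ is a table. A quantity of finite order $l$ has size $\asymp\eta^{y_l}\ge r$ at $V$, and one of infinite order is zero. Also $m_i\asymp1$, by Lemma~\ref{lem:min}(iii) if $j\ge1$ and trivially if $j=0$.

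Replace each row $\nu$ by $(1-t)\nu+t\mu^\circ$, where $t=\mu_{\min}/\beta\le e^{-\sqrt T}/\beta$. The new rows lie in $\M'$. Blind columns remain constant, and the nonzero quantities above keep their sizes. There are three cases.
\begin{itemize}
\item A blind arm has $w_i=0$ and $\ell_i(\nu^i)\ge g_i\gtrsim r$.
\item A costly arm has $2y_{c_i}\ge1+y_{a_i}+y_{b_i}$, so $w_i\lesssim\eta g_i$. Hence $\ell_i(\nu^i)/(1+Tw_i)\gtrsim\min\{g_i,1/(T\eta)\}\gtrsim r$.
\item A formerly dead arm has $z_i\le t$. So $\ell_i(\nu^i)\gtrsim\Lambda$, while $1+Tw_i\le2T$.
\end{itemize}
The table therefore has value $\gtrsim\min\{r,\Lambda/T\}$. \qed

\section{Linear Bandits: Proof of Theorem~\ref{thm:linear}}

We prove Proposition~\ref{prop:blend}, which supplies depths $0$ and $\infty$, then the dimension bound, and then the rate of $\M_j$.

\subsection{Proof of Proposition~\ref{prop:blend}}

Suppose the blends do not span $\R^d$. Choose a vector $\zeta$ orthogonal to all of them, with $\|\zeta\|_\infty=1$ and with coordinates of both signs. If there is at least one blend, the sign condition is automatic. As in Radon's theorem, split $\zeta=\zeta^+-\zeta^-$ into positive and negative parts. Every basis arm vanishes at one of the parameters $\zeta^\pm$. Every blend has the same mean at both and is suboptimal at both. These two instances give a trap.

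Suppose the blends span $\R^d$, and consider a trap of any degree with largest entry $b(\eps)$. A blend is positive on every nonzero row, so it is blind or costly. In either case its $D_i$ is $o(b(\eps))$. By linearity the same holds for every arm, contradicting Lemma~\ref{lem:top}. \qed

\subsection{Dimension Bound}

\begin{lemma}\label{lem:dim}
If a linear bandit in $\R^d$ has depth $1\le j<\infty$, then $d\ge2j+1$.
\end{lemma}
\begin{proof}
Write $\M=W\cap[0,1]^k$ with $\dim W\le d$. Take a trap of degree $j$ and multiply it by $1/3$. Now $\sigma_i=\overline\nu_i$. This can only lower $b_i$ and leaves $a_i,c_i$ unchanged, so we still have a trap.

Let $p^u_l\in W$ be row $u$ of $A_l$. Put $E_q=\operatorname{span}\{p_l^u:l\le q,\ u\in[k]\}$ and $E_{-1}=\{0\}$.

\medskip\noindent\emph{Claim 1: for $0\le q\le j$, the vectors $p_q^1,\dots,p_q^k$ are not all equal modulo $E_{q-1}$.}

For $q=0$ this is Lemma~\ref{lem:min}(iii). Let $q\ge1$, and suppose that
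\[
p^u_q-p^1_q=\sum_{l<q}\sum_{u'}\gamma^u_{l,u'}\,p_l^{u'}\qquad\text{for all }u.
\]
Replace each $p_q^u$ by
\[
\tilde p^u_q=p^u_q-\sum_{l<q}\Bigl(\sum_{u'}\gamma^u_{l,u'}\Bigr)p^u_l .
\]
Consider any linear functional of row $u$. If its order is below $q$, its leading term is unchanged. Otherwise it vanishes on $p_l^u$ for all $l<q$, so it is unchanged altogether. Hence the rows remain nonnegative, dead arms remain dead, and each $a_i$ is unchanged. The rows also remain in $W$, with entries below $1/2$ for small $\eps$.

Now consider column $i$. If $c_i<q$, then $b_i\le c_i<q$, and both orders are unchanged. If $c_i\ge q$, then $(p_l^u)_i$ is independent of $u$ for $l<q$. So $(\tilde p_q^u)_i=(p_q^1)_i$ for all $u$. When $c_i>q$ this leaves the column unchanged. When $c_i=q$ it increases $c_i$, and a costly arm stays costly or becomes blind, since its order $b_i<q$ is unchanged.

We have obtained a trap of degree $j$ in which no arm has $c_i=q$. This contradicts Lemma~\ref{lem:min}(i).

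\medskip\noindent\emph{Claim 2: for $0\le q<j$, some linear functional $\phi$ vanishes on $E_{q-1}$ and takes the same nonzero value at all $p_q^u$.}

For $q=0$ take $\phi(\nu)=\nu_o$, with $o$ from Lemma~\ref{lem:min}. For $q\ge1$, take a costly arm with $c_i=q+1$ and $\max\{a_i,b_i\}=q$. If $b_i=q$, let $\phi(\nu)=\nu_i$. If $a_i=q$, let $\phi(\nu)=\nu_o-\nu_i$, which equals $g_i+O(\eps^j)$ on row $i$. In either case $\phi$ has order exactly $q$ on one row and varies between rows by $O(\eps^{q+1})$. This proves the claim.

\medskip
Two distinct vectors at which a linear functional takes the same nonzero value are linearly independent. So $\dim(E_q/E_{q-1})\ge2$ for $q<j$. Claim 1 gives $\dim(E_j/E_{j-1})\ge1$. Hence $d\ge2j+1$.
\end{proof}

\subsection{Upper Bound for $\M_j$}

From now on, constants depend only on $j$. Call the reference arm and the probes \emph{safe}. On $\M_j$ we have $\mu^\star=\max\{s,X\}$ and $u_l\le X\le2s$. Safe arms have means in $[s/2,s]$, hence at least $\mu^\star/4$.

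We show $\Gamma_N(\M_j)\lesssim N^{-\alpha_j}$. Let $N$ be large, let $V$ have value $r\ge N^{-\alpha_j}$, and put $\eta=1/(Nr)$. Then $\eta/r\le N^{2\alpha_j-1}\to0$. By \eqref{eq:loss}, every safe arm satisfies
\begin{equation}\label{eq:safe}
D_i^2\le w_i\le\eta\,\ell_i(\nu^i)\le4\eta g_i .
\end{equation}

A largest entry of $V$ lies in column $s$ or column $X$. Since $r>N^{-1/2}$, Lemma~\ref{lem:opt} shows that this column has an entry at most $e^{-Nr/4}$. In either case some row $\nu'$ has $X\le2e^{-\sqrt N/4}\le r/4$.

Let $\nu$ be a row in which the gap of the reference arm is largest, and call this gap $G$. By \eqref{eq:gap}, $G\ge r/2$, so $G=u_j-v$ in $\nu$. Let $h$ be the largest value of $u_j$ in any row. Then $r/2\le G\le h$, and $v\le h$ in $\nu$. By \eqref{eq:safe}, $D_s^2\le4\eta h\le h^2$.

Put $\Delta_0=1$ and $\Delta_l=\max\{D_{P_l},D_{Q_l}\}$ for $l\in[j]$. In $\nu'$ we have $u_l\le h/2$. Since $u_l=2(P_l-Q_l)$ for $l\ge1$, and $u_0\le1$, every row satisfies
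\[
u_l\le h/2+4\Delta_l\qquad(0\le l\le j).
\]
In particular $\Delta_j\ge h/8$. In the row $\nu$,
\[
s-P_l\le s-Q_l=\tfrac12(u_{l-1}+v_{l-1}+u_l)\le h+2\Delta_{l-1}+2\Delta_l .
\]
In any row, the gaps of $P_l$ and $Q_l$ exceed this bound by at most $G+D_s+\Delta_l\le2h+\Delta_l$. By \eqref{eq:safe},
\[
\Delta_l^2\le32\eta\max\{h,\Delta_{l-1},\Delta_l\}.
\]

Suppose $\Delta_l\ge h/8$. Then $\max\{h,\Delta_l\}\le8\Delta_l$ and $\Delta_l\ge r/16>256\eta$. So the maximum must be attained by $\Delta_{l-1}$, which gives $\Delta_{l-1}\ge h$ and $\Delta_l^2\le32\eta\Delta_{l-1}$. By downward induction this holds for $l=j,\dots,1$. Therefore
\[
r\le16\Delta_j\le16\bigl(32/(Nr)\bigr)^{y_j},
\]
and so $r\lesssim N^{-\alpha_j}$. Theorem~\ref{thm:general} with $\delta=1/T$ gives $R_T(\M_j)\lesssim(\log T/T)^{\alpha_j}$.

\subsection{Lower Bound for $\M_j$}

Put $\eta=(\log T/T)^{1/(1+y_j)}$, $\eps_l=\eta^{y_l}$ and $Z=2(j+2)$. Let $r=\eps_j=(\log T/T)^{\alpha_j}$. Then $\eps_l^2=\eta\eps_{l-1}$ and $T\eta r=\log T$. Consider two Bernoulli instances:
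\begin{align*}
\nu:&\quad u_l=\eps_l/Z\ \ (0\le l\le j),\qquad\text{all }v_l=0;\\
\nu':&\quad \text{all }u_l=0,\qquad v_l=\eps_l/Z\ \ (l<j-1),\qquad v_{j-1}=(\eps_{j-1}+\eps_j)/Z.
\end{align*}
They share the value of $s$, and their safe means lie in $[1/(2Z),1/2]$. A probe $i$ of level $l$ differs between them by at most $\eps_l/(2Z)$. Its gap under $\nu$ is at least $\eps_{l-1}/(2Z)$. Hence every safe arm satisfies
\[
\kl(\nu_i,\nu'_i)\lesssim\eta\,(\nu^\star-\nu_i).
\]

Suppose an algorithm has $\NRtilde_T\le cr$ on both instances, where $c\le1/(2Z)$. Stop it when it first selects an arm that is not safe, before it sees that reward, or at the horizon. Let $F$ be the event that it stops by selecting $X$ or some $u_l$. Let $\mathbb P,\mathbb P'$ be the laws of the stopped history under $\nu,\nu'$.

Under $\nu$ and off $F$, the algorithm either pulls a zero-mean arm or pulls only safe arms. In both cases $\NRhat_T\ge r/Z$, so $\mathbb P(F)\ge1/2$. Under $\nu'$ and on $F$, it pulls a zero-mean arm and $\NRhat_T\ge1/Z$, so $\mathbb P'(F)\le r$.

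Let $T_i'$ count the pulls of arm $i$ before stopping. By data processing, the chain rule and the AM--GM inequality,
\[
\tfrac12\log\frac1r-\log2\le\mathrm{KL}(\mathbb P\|\mathbb P')
=\sum_{i\text{ safe}}\E_\nu[T_i']\,\kl(\nu_i,\nu_i')
\lesssim\eta\,\E_\nu\sum_{t=1}^T(\nu^\star-\nu_{I_t})\le c\,T\eta r=c\log T .
\]
The left side is $(\alpha_j/2-o(1))\log T$. This is impossible for small $c$ and large $T$, so $R_T(\M_j)\gtrsim r$.

\subsection{Concluding the Proof}

The class $\M_j$ contains a strictly positive vector and has positive minimax regret, so it is nontrivial. Comparing its rate with Theorem~\ref{thm:poly} shows that its depth is $j$. Padding its features with zeros places it in $\R^d$ for every $d\ge2j+1$. Together with Proposition~\ref{prop:blend} and Lemma~\ref{lem:dim}, this proves Theorem~\ref{thm:linear}. \qed

\section{Auxiliary Lemmas}

Write $H^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$, and write $H(a,b)$ for the distance between Bernoulli laws with means $a$ and $b$.

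\begin{lemma}\label{lem:aux}
\leavevmode
\begin{enumerate}
\item[(a)] The average $\widehat\mu$ of $n$ independent $[0,1]$-valued variables of mean $\mu$ satisfies $\Pr[n\,\kl(\widehat\mu,\mu)>L]\le2e^{-L}$.
\item[(b)] $H$ is a metric, $H^2\le\mathrm{KL}$, and $H^2$ is subadditive over products. For every event $F$, $|\sqrt{\mathbb P(F)}-\sqrt{\mathbb Q(F)}|\le H(\mathbb P,\mathbb Q)$.
\item[(c)] If $0\le a\le b\le1$ and $w=(b-a)^2/\min\{b,1-a\}$, then $w/4\le H^2(a,b)\le2w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is \cite[Theorem~1]{hoeffding} applied to both tails. Part (b) lists standard properties of the Hellinger distance. For (c), assume $a<b$ and write
\[
H^2(a,b)=\frac{(b-a)^2}{(\sqrt a+\sqrt b)^2}+\frac{(b-a)^2}{(\sqrt{1-a}+\sqrt{1-b})^2}.
\]
The denominators lie in $[b,4b]$ and $[1-a,4(1-a)]$, respectively.
\end{proof}

\end{document}
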